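# Learning-based Group Testing without the log n Factors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a dataset can be reached only through queries, two costs matter: the number of queries and the number of rounds in which they are sent. Group testing keeps both small if few items are positive. A dense dataset can also be recovered cheaply if its $n$ labels come from a known class of VC dimension $d$. The manuscript [1] does this by alternating learning and group testing. Its Theorem 1 gives $O(r\,d\,n^{1/r}(\log n)^2)$ queries in $r=\ell+1$ rounds, with constant error probability.

The closest later results either keep a logarithmic factor or use many rounds. An optimal PAC learner [2] and retuned segment sizes bring the scheme of [1] to order $d(n/d)^{1/r}(\log n)^{1-1/r}$ for fixed $r$. The non-adaptive designs for general set systems of Gonen, Langberg and Sprintson [3] and De Bonis [4] pay for the logarithm of the class size, which can be of order $d\log(n/d)$. Kontonis, Ma and Tzamos [5] use $O(d\log n)$ queries from a restricted family, but ask them sequentially. For a single threshold, the problem is ordered search in rounds, which takes $\Theta(rn^{1/r})$ queries [6].

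We prove that, under the same realizability assumption and with constant error probability,

$$O\left(r\,d\left(\frac{n\log(ed)}{d}\right)^{1/r}\right)$$

queries suffice for all $r\ge1$ and $1\le d\le n$. This improves [1] by a factor of order $(d/\log(ed))^{1/r}(\log n)^2$. The saving comes from learning directly from the pooled answers, without locating the misclassified items in each round.

We also prove that this bound is optimal for the worst class, up to an absolute constant, whenever $2\le r\le\log(en/d)$ and $\log(n/d)\ge3(\log\log(ed))^2$. The last condition holds, for example, if $d\le n^{0.99}$ and $n$ is large. In this range even the factor $(\log(ed))^{1/r}$ is necessary.

## 2 Main Results

We first give the algorithm and then the converse bounds. Logarithms are natural, and $\lambda=\log(ed)$, so $1\le\lambda\le d$. We use the following standard facts.

- **Sauer's lemma.** A class of VC dimension at most $d$ has at most $(eJ/d)^d$ traces on $J\ge d$ points, and hence at most $(e+eJ/d)^d$ traces on any $J\geq 0$ points.
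- **Poisson tails.** If $X$ is Poisson with mean $\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(X\ge a)\le(e\mu/a)^a$ for $a>\mu$.
- **Harris's inequality.** For increasing events of independent bits, the probability of their intersection is at least the product of their probabilities.
- **Efron–Stein inequality.** If changing the $i$-th of several independent variables changes $X$ by at most $c_i$, then $\operatorname{Var}X\le\sum_i c_i^2$.

### 2.1 Learning-based Adaptive Query

Restricting the hypotheses to the given side information, we regard the class as a known set $\mathcal H\subseteq\{0,1\}^n$ of VC dimension at most $d$. The dataset is an unknown $y\in\mathcal H$.

A *query* $(T,c)$, with $T\subseteq[n]$ and $c\in\{0,1\}$, asks whether some $i\in T$ has $y_i=c$. Both values of $c$ are implicit in [1], which searches for rare zeros among the predicted ones. Both are also needed: with $c=1$ alone, the vectors with a single zero have VC dimension one and require $\Omega(n)$ queries.

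The queries of a round, and their number, may depend only on earlier answers and private randomness. Let $Q_r(n,d)$ be the least $Q$ such that every such class has an $r$-round algorithm that makes at most $Q$ queries in total and recovers each $y\in\mathcal H$ with probability at least $2/3$.

To *check* a set $T$ against a guess $g\in\{0,1\}^n$, we ask $(T\cap g^{-1}(0),1)$ and $(T\cap g^{-1}(1),0)$. The check is *positive* if $y$ and $g$ differ somewhere on $T$, and *negative* otherwise. For real $k>0$, a *$k$-pool* contains each item independently with probability $1-e^{-1/k}$. It misses a given set of $s$ items with probability $e^{-s/k}$.

Our scheme keeps a guess $g$, an estimate $k$ of its Hamming distance $\operatorname{dist}(g,y)$, and a set $V\ni y$ of surviving hypotheses. A round tries to divide $k$ by a parameter $B>1$. It calls the following routine three times, with $m=dB$. The weight $w\in[0,1]$ measures how far the output can be trusted.

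**Algorithm 1** Learning from Random Pools (Learn)

```
Input: g, k, V.
Output: A hypothesis h, a weight w, and a subset V' of V.
Draw Poisson(m) many independent k-pools and check each against g;
Z  ← number of negative checks;
V' ← members of V that would give the observed check outcomes;
h  ← uniformly random member of V';
if Z = 0 then
    w ← 0;
else
    S ← least integer S ≥ 0 with binom(Z+S, S) ≥ |V|/|V'|;
    w ← min(1, Z/m) · d/(d+S);
end if
```

With the absolute constant $A$ of Lemma 5 below, the full algorithm uses

$$B=A(n\lambda/d)^{1/r},\qquad K=dB/\lambda,\qquad L=120(\lambda+r+3).$$

**Algorithm 2** Majority Learning-based Group Testing (MajLGT)

```
Input: H, d, r.
Output: The recovered data.
g_0 ← 0;  k_0 ← n;  V_0 ← H;
for j = 1 to r do                                        ▷ round j
    (h_a, w_a, V'_a) ← Learn(g_{j-1}, k_{j-1}, V_{j-1}),
        independently and in parallel for a = 1, 2, 3;
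    if j = r, also check Poisson(LK) many independent K-pools
        against g_{r-1};                                 ▷ extra pools
    V_j ← V'_1 ∩ V'_2 ∩ V'_3;  W ← w_1 w_2 w_3;
    if W ≥ 1/B then g_j ← Maj(h_1, h_2, h_3);  k_j ← k_{j-1}/(BW);
    else            g_j ← g_{j-1};             k_j ← 2 k_{j-1};
end for
Flip each label of g_r that has at least L/30 votes against it;
output the result;
```

Here Maj is the coordinatewise majority. An extra pool $T$ *votes* on $i\in T$ if $g_r$ and $g_{r-1}$ agree on $T\setminus\{i\}$. It votes for the label $g_{r-1}(i)$ if its check is negative, and for the opposite label otherwise.

**Theorem 1 (Adaptive Learning-based Group Testing under Realizable Assumption)** *For all $r\ge1$ and $1\le d\le n$, MajLGT, stopped at a fixed query budget, achieves*

$$Q_r(n,d)=O\big(r\,d\,(n\lambda/d)^{1/r}\big),$$

*with an absolute implied constant.*

The proof uses four lemmas. The first is a classical symmetrization estimate. Put $\phi(z)=\log(e+2ez)$, which is increasing, concave and at least one for $z\geq0$.

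**Lemma 2** *Let $\mathcal F$ be a nonempty family of subsets of a finite set $R$, of VC dimension at most $d$. Let $N(i)$, $i\in R$, be independent Poisson variables with mean $\nu$, and put $N(F)=\sum_{i\in F}N(i)$. Then*

$$\mathbb E\max_{F\in\mathcal F}\big(\nu|F|-3N(F)\big)\le2d\,\phi(\nu|R|/d).$$

**Proof.** Let $N'$ be an independent copy of $N$. By Jensen's inequality, the left side is at most $\mathbb E\max_F(N'(F)-3N(F))$. Condition on $N+N'$, a multiset of $J$ points. Each point belongs to $N$ or to $N'$ by an independent fair coin. Since $(e^{1/2}+e^{-3/2})/2<1$, each $F$ satisfies

$$\mathbb E\big[e^{(N'(F)-3N(F))/2}\,\big|\,N+N'\big]\le1.$$

Summing over the traces on these points and applying Jensen's inequality, the conditional expectation of the maximum is at most $2d\log(e+eJ/d)$. Finally, use concavity and $\mathbb EJ=2\nu|R|$. ■

The next lemma is the main step. It shows that a random consistent hypothesis behaves as if it had been trained on individual labels, although a positive check does not tell which item is wrong. Write $\Delta_f=\{i:f_i\ne y_i\}$. The family $\{\Delta_f:f\in V\}$ has VC dimension at most $d$ and contains $\emptyset$.

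**Lemma 3** *Fix $g$, $k>0$ and $y\in V\subseteq\mathcal H$, and put $\tau=k/B$. For every $R\subseteq[n]$, the output of Learn satisfies*

$$\mathbb E\big[w\,|\Delta_h\cap R|\big]\le10\,\tau\,\phi(|R|/\tau).$$

**Proof.** Let $\mathcal E=\Delta_g$ and $\rho=|\mathcal E|/k$. Then $Z$ is Poisson with mean $me^{-\rho}$. Note that $w\le Z/m$ and $\tau=kd/m$.

*Items in $R_0=R\setminus\mathcal E$.* Given $Z$, each item of $R_0$ lies in the union of the negative pools independently with probability $1-e^{-Z/k}$. On $R_0$, this union is thus distributed as the support of a Poisson sample with mean $Z/k$ per item. On the union we have $h=g=y$, so Lemma 2 gives

$$\mathbb E\big[(Z/k)\,|\Delta_h\cap R_0|\,\big|\,Z\big]\le2d\,\phi\big(Z|R|/(kd)\big).$$

By concavity and $\mathbb EZ\le m$,

$$\mathbb E\big[w|\Delta_h\cap R_0|\big]\le2\tau\phi(|R|/\tau).\tag{1}$$

*Items in $R_1=R\cap\mathcal E$.* We may assume $\mathcal E\neq\emptyset$. For $i\in\mathcal E$, let $N(i)$ count the pools $T$ with $T\cap\mathcal E=\{i\}$. These counts are independent of each other and of $Z$. They are Poisson with mean

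$$\nu=m(1-e^{-1/k})e^{-(|\mathcal E|-1)/k},\qquad me^{-\rho}/k\le\nu\le m/k.$$

Put $N_f=N(\Delta_f\cap\mathcal E)$. Let $\mathcal G$ consist of the number of pools and their intersections with $\mathcal E$. It determines $Z$ and every $N_f$.

A hypothesis $f$ differs from $g$ exactly on $(\mathcal E\setminus\Delta_f)\cup(\Delta_f\setminus\mathcal E)$. For $f$ to survive, the set $\Delta_f\setminus\mathcal E$ must therefore miss the $Z$ negative pools and meet each of the pools counted by $N_f$. Given $\mathcal G$, the pools meet this set independently with a common probability $\eta$. Hence

$$\mathbb P(f\in V'\mid\mathcal G)\le(1-\eta)^Z\eta^{N_f}\le\binom{Z+N_f}{N_f}^{-1}.$$

Since $h$ is uniform in $V'$, the variable $Y=\frac{|V'|}{|V|}\binom{Z+N_h}{N_h}$ satisfies

$$\mathbb E[Y\mid\mathcal G]=\frac1{|V|}\sum_{f\in V}\binom{Z+N_f}{N_f}\mathbb P(f\in V'\mid\mathcal G)\le1.$$

For $Z\ge1$, the ratio $\binom{Z+a}{a}/(a+1)=\prod_{t=2}^Z(a+t)/t$ is nondecreasing in $a$. Thus, if $N_h\ge S$,

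$$\frac{N_h+1}{S+1}\le\binom{Z+N_h}{N_h}\Big/\binom{Z+S}{S}\le Y.$$

So $N_h/(d+S)\le1+Y$ whether or not $N_h\ge S$. As $w=0$ when $Z=0$, we obtain

$$\mathbb E[wN_h]\le2d\,\mathbb E[Z/m]=2de^{-\rho}.$$

Now let $U=\max_{f\in V}\big(\nu|\Delta_f\cap R_1|-3N(\Delta_f\cap R_1)\big)\ge0$. It is independent of $Z$, so Lemma 2 gives $\mathbb E[wU]\le2de^{-\rho}\phi(|R|/\tau)$. Since $\nu|\Delta_h\cap R_1|\le U+3N_h$,

$$\mathbb E\big[w|\Delta_h\cap R_1|\big]\le\frac km\big(2d\,\phi(|R|/\tau)+6d\big)\le8\tau\phi(|R|/\tau).$$

Adding (1) proves the lemma. ■

The next step is a weighted form of the majority-of-three argument of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [7].

**Lemma 4** *There is an absolute constant $C_0\ge1$ such that three independent calls of Learn, on an input as in Lemma 3, satisfy*

$$\mathbb E\big[w_1w_2w_3\operatorname{dist}(\operatorname{Maj}(h_1,h_2,h_3),y)\big]\le C_0k/B.$$

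**Proof.** Let $p_i=\mathbb E[w\mathbf 1\{i\in\Delta_h\}]$. A wrong majority needs two wrong voters, and the weights are at most one, so the left side is at most $3\sum_ip_i^2$.

Order the items so that $p_1\ge p_2\ge\cdots$. Lemma 3 with $R=[i]$ gives $p_i\le\psi(i/\tau)$, where $\psi(z)=\min\{1,10\phi(z)/z\}$. The function $\psi$ is nonincreasing and square integrable. Hence $3\sum_ip_i^2\le3\tau\int_0^\infty\psi^2$. ■

A round makes little progress when its weights are small. As in the halving algorithm [8], we charge this to the shrinking of $V$.

**Lemma 5** *There is an absolute constant $A\ge(30e)^2$ with the following property. If the loop of MajLGT is run with any $B$ such that $B^r\ge en/d$, then with probability at least $0.9$,*

$$\operatorname{dist}(g_j,y)\le A^r\,n\,B^{-j}\qquad\text{for both }j=r-1\text{ and }j=r.$$

**Proof.** Let $\rho_j=\operatorname{dist}(g_j,y)/k_j$. The update rule and Lemma 4 give $\mathbb E\rho_j\le C_0+\frac12\mathbb E\rho_{j-1}$. Since $\rho_0\le1$, we have $\mathbb E\rho_j\le2C_0$ for all $j$.

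Let $\xi_j=\log(Bk_j/k_{j-1})$. The update rule also gives

$$0\le\xi_j\le\log2+\sum_{a=1}^3\min\{\log B,\log(1/w_a)\}.$$

For one call of Learn, put $I=\log(|V|/|V'|)$ and $G=\log(1+m/\max\{Z,1\})$. We claim that

$$\min\{\log B,\log(1/w)\}\le2G+4+\frac{16I}{d\log B}.\tag{2}$$

Let $s=\lfloor4I/\log B\rfloor+1$. It suffices to bound the left side by $2G+4s/d$.

- If $Z<d\sqrt B$, then $\log B\le2G$.
- If $s>dB^{1/4}$, then $\log B\le4B^{1/4}\le4s/d$.
- Otherwise $\binom{Z+s}{s}\ge(Z/s)^s\ge B^{s/4}\ge e^I$. So $S\le s$, and $\log(1/w)\le G+s/d$.

This proves (2).

Given the past, a call in round $j$ has $Z$ Poisson with mean $\mu=me^{-\rho_{j-1}}$, and $\mathbb E[1/\max\{Z,1\}]\le\mathbb E[2/(Z+1)]\le2/\mu$. By Jensen's inequality, $\mathbb EG\le\log3+\mathbb E\rho_{j-1}\le\log3+2C_0$.

Such a call also has $I\le\log(|V_{j-1}|/|V_j|)$. By Sauer's lemma, the sum of $I$ over all $3r$ calls is at most

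$$3\log|\mathcal H|\le3d\log(en/d)\le3rd\log B.$$

Therefore $\mathbb E\sum_j\xi_j\le C_1r$, with $C_1=12C_0+70$.

By Markov's inequality, with probability at least $0.9$ we have $\sum_j\xi_j\le30C_1r$ and $\rho_{r-1},\rho_r\le60C_0$. Since $\operatorname{dist}(g_j,y)=\rho_j\,nB^{-j}e^{\xi_1+\dots+\xi_j}$, the constant $A=60C_0e^{30C_1}$ works. ■

**Proof of Theorem 1.** It remains to analyze the vote, which is a local clean-up step of the kind used in [9]. Condition on $g_{r-1}$ and $g_r$ satisfying Lemma 5. Their error sets $\mathcal E=\Delta_{g_{r-1}}$ and $\Delta=\Delta_{g_r}$ have $|\mathcal E|\le K$ and $|\Delta|\le K/B\le d$. The extra pools are independent of these sets. A pool that votes on $i$ and misses $\Delta\setminus\{i\}$ votes for $y_i$, because $y=g_r=g_{r-1}$ on its other items.

Let $i\in\Delta$. Every pool that contains $i$ and misses $(\mathcal E\cup\Delta)\setminus\{i\}$ votes against $g_r(i)$. Since $K\ge1$, the number of such pools is Poisson with mean at least $LK\cdot e^{-2}/(2K)\ge L/15$. So the probability that some wrong label is not flipped is at most $de^{-L/120}\le e^{-5}$.

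Let $i\notin\Delta$. A pool voting against $g_r(i)$ contains $i$ and meets $\Delta$. The number of pools with these two properties is Poisson with mean at most $LK\cdot|\Delta|/K^2\le L/B$. Since $B\ge(30e)^2$ and $n\le dB^r\le B^{\lambda+r}$, the probability that some correct label is flipped is at most

$$n(30e/B)^{L/30}\le nB^{-2(\lambda+r+3)}\le B^{-6}.$$

The expected number of checks is $3rdB+LK\le603\,rdB$. Stop the algorithm if it would exceed $6030\,rdB$ checks, which happens with probability at most $0.1$. The total error probability is at most $0.2+e^{-5}+B^{-6}<1/3$, and each check costs two queries. ■

**Corollary 6** *Under the realizable assumption, each of the following holds with probability at least $2/3$.*

1. *For $n\geq2$, the dataset is recovered with $O(d\log n)$ queries in $O(\log n)$ rounds.*
2. *All but at most $d$ labels are recovered with $O(rd(n/d)^{1/r})$ queries in $r$ rounds.*

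*These bounds and Theorem 1 also hold for histogram queries, which return the number of ones in $T$.*

**Proof.** For the first part, take $r=\lceil\log n\rceil$ in Theorem 1. For the second, use Lemma 5 with $B=A(n/d)^{1/r}$, omit the extra pools, stop at $30rdB$ checks, and output $g_r$. A histogram query on $T$ answers both $(T,0)$ and $(T,1)$. ■

### 2.2 Converse Bounds on Learning-based Query

In both constructions below, the items are divided into ordered *blocks*, and any unused items have label 0. By averaging over the private randomness, it suffices to consider deterministic algorithms on a random dataset. We may assume that they obey their limits on rounds and queries for every input in $\{0,1\}^n$.

A query $(T,c)$ *stops at* the first block in which $T$ has an item with label $c$, if there is one. The *$s$-round record* lists where each query of the first $s$ rounds stops, or that it does not stop. The record determines all queries and answers of these rounds.

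The inputs with a given record form a product $\prod_j\mathcal A_j$, where $\mathcal A_j$ is a set of labelings of block $j$. Each condition defining $\mathcal A_j$ is increasing or decreasing in the labels. Hence $\mathcal A_j$ contains every labeling that lies coordinatewise between two of its members.

Put $\Gamma_s(\kappa)=(2e(1+\kappa/s))^s$ for $s\ge1$, and $\Gamma_0(\kappa)=1$.

**Lemma 7** *Fix the labels outside block $j$, and let the labeling of block $j$ range over a chain in the coordinatewise order. Among the resulting $s$-round records, at most $\Gamma_s(\kappa)$ have at most $\kappa$ queries stopping at $j$.*

**Proof.** Among the queries of round $t$ that stop at $j$, let $z_t$ be the number with $c=1$ minus the number with $c=0$. Suppose that labelings $f\le f'$ give the same record before round $t$ and the same $z_t$. They receive the same queries in round $t$.

Passing from $f$ to $f'$ can only enlarge the set of 1-queries stopping at $j$, and can only shrink the set of 0-queries stopping there. As $z_t$ is unchanged, both sets are unchanged. The labels outside block $j$ are fixed, so the records agree in round $t$ too.

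Thus $(z_1,\dots,z_s)$ determines the record. The number of integer vectors with $\sum_t|z_t|\le\kappa$ is at most $2^s\binom{\lfloor\kappa\rfloor+s}{s}\le\Gamma_s(\kappa)$. ■

The first converse extends the ordered search bound [6] to $d$ thresholds, where one query may involve all of them.

**Theorem 8 (Converse Bound from Thresholds)** *If $1\le d\le n$ and $1\le r\le\log(en/d)$, then $Q_r(n,d)=\Omega(rd(n/d)^{1/r})$.*

**Proof.** Take $d$ blocks of $\lfloor n/d\rfloor$ items, each labeled by ones followed by zeros. This class has VC dimension $d$, and each block has $M=\lfloor n/d\rfloor+1$ labelings. Suppose that an algorithm with $Q$ queries succeeds on at least $2/3$ of the class.

Call a block *light* if at most $2Q/d$ queries stop at it. At least $d/2$ blocks are always light. A record determines the output, so by Lemma 7, for a uniform member of the class,

$$\mathbb P(\text{success and block }j\text{ is light})\le\Gamma_r(2Q/d)/M.$$

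Summing over $j$ gives $\Gamma_r(2Q/d)\ge M/3$, and so $1+2Q/(rd)\ge M^{1/r}/(6e)$. This proves the claim if $M^{1/r}\ge12e$.

Otherwise it suffices to show $Q=\Omega(rd)$. This follows from $2^Q\ge\frac23M^d$ and $r\le1+\log M\le2\log_2M$. ■

For the factor $\lambda^{1/r}$, we construct a sparse perturbation that stays hidden for $r-1$ rounds and must be found in the last one. The analysis of that last round adapts the method of disguised items from [9, 10, 11].

**Theorem 9 (Converse Bound for Exact Recovery)** *There is an absolute constant $d_0$ such that, if $d_0\le d\le n$, $r\ge2$ and $\beta:=(n\lambda/d)^{1/r}\ge\lambda^3$, then $Q_r(n,d)=\Omega(rd\beta)$.*

**Proof.** Throughout, $d$ is large, and $o(1)$ refers to $d\to\infty$, uniformly in $n$ and $r$. Set $C=10^4$, $\epsilon=1/(160C^2)$, and

$$D=\lfloor d/40\rfloor,\quad u=\lceil\lambda\rceil,\quad q=\epsilon r\beta,\quad P=\lceil Cq/u\rceil,\quad M=\lceil C\,\Gamma_{r-2}(Cq)\rceil.$$

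We show that $Q=Dq$ queries do not suffice.

*The items.* There are $D$ blocks. A block has $M$ *cells*, a cell has $u$ *rows*, a row has $P+u^2$ *segments*, and a segment has $P$ items.

Since $\beta\ge\lambda^3$ and $d$ is large, we have $q\ge u$. Also, $r/(r-2)\le3$ for $r\ge3$. These facts give

$$M\le2C(\beta/4)^{r-2},\qquad u(P+u^2)\le10r\beta,\qquad P\le2C\epsilon r\beta/\lambda.$$

As $r^24^{2-r}\le4$, a block has at most $160C^2\epsilon\beta^r/\lambda=n/d$ items. So the construction fits.

*The random dataset.* All the following choices are independent. Each block has a uniform *address* $a\in[M]$. Its cells before $a$ are all ones, and its cells after $a$ are all zeros. Cell $a$ has one of three equally likely *types*: all zeros, all ones, or *mixed*.

For a mixed cell, choose $\theta\in[P]$ and $\sigma\in[u]$ uniformly. In row $b\in[u]$, segment number $\theta+b\sigma$ is *critical*. The earlier segments of the row are all ones, and the later ones are all zeros.

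Each critical segment has three flags: *blank*, set with probability $1/2$, and *full* and *marked*, each set with probability $1/u$. It also has a uniform position $v\in[P]$ and a fair bit $\zeta$. It is labeled by the first rule that applies:

- If blank, it is all zeros.
- If full, it is all ones.
- If marked, it has ones before $v$, the label $\zeta$ at $v$, and zeros after $v$.
- Otherwise, it is all zeros.

*The class.* Let $\mathcal H$ consist of the possible datasets with at most $2D$ nonzero critical segments. Given the types, the number of such segments has mean and variance at most $D$. So the random dataset lies in $\mathcal H$ with probability at least $1-1/D$.

If the critical segments are set to zero, each block is labeled by an affine halfspace in its cell, row and segment indices $(a',b,t)$. For the mixed type this halfspace is $\Lambda(a'-a)+t-b\sigma-\theta<0$, with $\Lambda$ large. These labelings of the $D$ blocks therefore have VC dimension at most $4D$.

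A member of $\mathcal H$ is the union of such a labeling and at most $2D$ intervals of items. Unions of at most $2D$ intervals also have VC dimension at most $4D$. By Sauer's lemma, $\mathcal H$ has at most $(10e)^{8D}<2^{40D}$ traces on $40D$ points. Its VC dimension is thus less than $d$.

Fix a deterministic algorithm with at most $Q$ queries. We reveal the random choices gradually. At any stage, a query $(T,c)$ is *settled* if $T$ has an item whose label is already known to be $c$.

*Step 1: the first $r-2$ rounds.* Reveal their record, with its sets $\mathcal A_j$, and all addresses. Call block $j$ *free* if $\mathcal A_j$ contains every labeling obtained by changing its address cell arbitrarily. Call it *light* if at most $Cq$ queries of these rounds stop at it.

Fix all choices except the address of block $j$. As the address varies, the labelings form a chain. If addresses $a'<a<a''$ give the same record, the block is free at address $a$, since every labeling with that address lies between those at $a'$ and $a''$. So each record accounts for at most two addresses at which the block is not free. By Lemma 7,

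$$\mathbb P(\text{block }j\text{ is light and not free})\le2\Gamma_{r-2}(Cq)/M\le2/C.$$

At most $D/C$ blocks are not light. Hence, with probability at least $1-6/C$, at least $D/2$ blocks are free. Assume this, and reveal all choices in the other blocks. By the product structure, the remaining choices in the free blocks still have their original joint distribution.

*Step 2: round $r-1$.* Its queries are now fixed. Reveal the types. With probability $1-o(1)$, at least $D/8$ free blocks have a mixed cell. A query that meets the address cells of $s$ free blocks remains unsettled with probability at most $(2/3)^s$.

Next reveal all $\theta$ and $\sigma$. A query *touches* a critical segment of a free block if it meets that segment and is still unsettled. We claim that, given the types, a query touches at most $2/P$ segments of a given mixed cell in expectation.

For a query $(T,1)$, let $t_b$ be the first segment of row $b$ that meets $T$, or $\infty$ if there is none. Touching the critical segment of row $b$ requires

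$$\theta=t_b-b\sigma=\min_{b'}(t_{b'}-b'\sigma).$$

If $b$ is a minimizer for $\sigma$ and $b'$ is one for $\sigma'$, with finite values, then adding the two inequalities gives $(b-b')(\sigma-\sigma')\ge0$. Distinct minimizing pairs $(b,\sigma)$ therefore have distinct sums $b+\sigma$, so there are fewer than $2u$ of them. Each pair prescribes $(\theta,\sigma)$, which has probability at most $1/(uP)$. This proves the claim for $c=1$. For $c=0$, use last segments, maxima and the differences $b-\sigma$.

Since $s(2/3)^s\le1$, the expected number of touched segments is at most $2Q/P\le2Du/C$. With probability at least $1-80/C$, at most $Du/40$ are touched. Assume this and the bound on mixed cells, and reveal the choices in the touched segments.

All answers of round $r-1$ are now determined. At least $Du/8-Du/40=Du/10$ critical segments of free blocks are untouched, and their choices still have the original distribution.

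*Step 3: the last round.* Its queries are now fixed. Reveal the blank flags of the untouched segments, and call the non-blank ones *live*. With probability $1-o(1)$, at least $Du/25$ segments are live.

If a query $(T,c)$ meets a live segment, its *pivot* there is the first item of $T$ in the segment when $c=1$, and the last when $c=0$. A segment consists of ones followed by zeros, so the answer depends on it only through the label of the pivot. We look for items that are not the pivot of any unsettled query.

A 0-query that meets $s$ untouched segments remains unsettled with probability at most $2^{-s}$, and $s2^{-s}\le1/2$. So with probability at least $0.99$, the unsettled 0-queries have at most $50Q$ pivots in total. Assume this and the bound on live segments.

Call a 1-query *short* if it meets at most $u^2$ live segments, and *long* otherwise. On average, a live segment meets at most $25qu$ short queries. So there is a set $\mathcal L$ of at least $Du/50$ live segments, each meeting at most $50qu\le Pu^2$ short queries.

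From the items in these segments, remove the pivots of unsettled 0-queries. Also remove the pivots of short queries that meet exactly one segment of $\mathcal L$. The remaining set $\mathcal J$ satisfies

$$|\mathcal J|\ge DuP/50-51Q\ge DuP/100.$$

Now reveal the full flags. Call $i\in\mathcal J$ *covered* if its segment is not full and every short query with pivot $i$ meets another segment of $\mathcal L$ that is full. Let $X$ count the covered items.

If such a query $T$ meets $s_T\ge2$ segments of $\mathcal L$, its condition holds with probability

$$1-(1-1/u)^{s_T-1}\ge e^{-u/(s_T-1)},$$

because $1-e^{-z}\ge z/(1+z)\ge e^{-1/z}$ for $z>0$. Let $\gamma_i$ be the sum of $u/(s_T-1)$ over the short queries with pivot $i$. Harris's inequality gives $\mathbb P(i\text{ is covered})\ge(1-1/u)e^{-\gamma_i}$. Each query contributes at most $s_Tu/(s_T-1)\le2u$ to $\sum_i\gamma_i$, so

$$\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\gamma_i\le\frac{2uQ}{|\mathcal J|}\le\frac{200u}{C}\le\frac{\log D}{10}.$$

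By Jensen's inequality, $\mathbb EX\ge\frac12|\mathcal J|D^{-0.1}\ge D^{0.9}P$.

Changing the full flag of one segment of $\mathcal L$ changes $X$ by at most $P+Pu^2\cdot u^2\le2Pu^4$. Since $|\mathcal L|\le Du$, the Efron–Stein inequality gives $\operatorname{Var}X\le4DP^2u^9$. By Chebyshev's inequality, $X\ge D^{0.9}P/2$ with probability $1-o(1)$.

The expected number of pivots of long queries that remain unsettled is at most

$$Q\max_{s>u^2}se^{-s/u}\le Qu^2e^{-u}\le qu^2\le Pu^3.$$

By Markov's inequality, with probability $1-o(1)$ at least $D^{0.9}P/4$ covered items are not such pivots. Call these items *disguised*. Each lies in a live segment that is not full, and every query having it as a pivot is settled.

*Step 4: an undetermined label.* Reveal the marked flags and the positions $v$. A segment with $t$ disguised items is marked at one of them with probability $t/(uP)$, independently of the other segments. So with probability at least $1-\exp(-D^{0.9}/(4u))=1-o(1)$, some segment is marked at a disguised item.

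Take the first such segment, and reveal every remaining choice except its bit $\zeta$. This bit is still fair. Flipping it changes one label of the dataset and no answer in any round. The algorithm therefore errs with conditional probability at least $1/2$.

Altogether, the probability that the dataset lies in $\mathcal H$ and the algorithm errs is at least

$$\tfrac12\big(1-86/C-0.01-o(1)\big)-1/D>1/3.$$

Hence $Q_r(n,d)>Dq=\Omega(rd\beta)$. ■

**Corollary 10 (Optimal Query Complexity)** *Let $1\le d\le n$ and $2\le r\le\log(en/d)$. If $n/d\ge\lambda^{3r}$ or $r\ge\log\lambda$, then*

$$Q_r(n,d)=\Theta\left(r\,d\left(\frac{n\log(ed)}{d}\right)^{1/r}\right),$$

*with absolute constants. In particular, this holds for all $2\le r\le\log(en/d)$ if $\log(n/d)\ge3(\log\lambda)^2$.*

**Proof.** The upper bound is Theorem 1. If $r\ge\log\lambda$ or $d<d_0$, then $\lambda^{1/r}=O(1)$, and Theorem 8 applies. Otherwise $\beta\ge\lambda^3$, and Theorem 9 applies. For the last sentence, $r<\log\lambda$ and $\log(n/d)\ge3(\log\lambda)^2$ imply $n/d\ge\lambda^{3r}$. ■

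**Remark 11** *For the remaining parameters with $2\le r\le\log(en/d)$, Theorems 1 and 8 leave a gap of $O(\lambda^{1/r})$. Some restriction on $d$ in Corollary 10 is necessary, since $Q_r(n,d)\le n$.*

*The error probability in Theorem 1 can be lowered to $\delta$ without extra rounds, by a majority over $O(\log(1/\delta))$ parallel runs. The theorem bounds queries and not computation: Learn works through the list of surviving labelings, which can be exponentially long in $d$.*
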